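\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\AAA}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\ii}{\mathrm i}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
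\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{\sffamily A CONVERSE TO THE CONVERGENCE THEOREM FOR
DOUGLAS--RACHFORD SPLITTING OF EQUILIBRIUM PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Brice\~no-Arias proved that Douglas--Rachford splitting converges weakly
on solvable equilibrium problems for the sum of two standard monotone
bifunctions on a closed convex set $C$, provided that $\spa(C-C)$ is
closed. We show that no weaker condition on $C$ suffices. On every
closed convex subset of a Hilbert space for which this span is not
closed, we construct a problem with a unique solution on which the
unrelaxed method fails for every step size and every starting point:
the shadow sequence is bounded, does not converge weakly, and has a weak
cluster point which is not a solution. Closedness of the span also
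characterizes the sets on which the residual is always $O(n^{-1/2})$.
On bounded sets the residual is always $o(n^{-1/4})$, and a compact
example shows that this rate is optimal.
\end{abstract}

\begin{keyword}
Douglas--Rachford splitting\sep equilibrium problem\sep
qualification condition\sep weak convergence
\MSC[2020] 47H05\sep 47J25\sep 65K15\sep 90C33
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space
$\HH$. We work with the usual class of monotone bifunctions
\cite{Blum94,ComH05}.

\begin{assumption}\label{a:1}
The function $H\colon C\times C\to\RR$ has the following properties for
all $x$, $y$, and $z$ in $C$.
\begin{enumerate}
\item $H(x,x)=0$.
\item $H(x,y)+H(y,x)\leq0$.
\item $H(x,\cdot)$ is convex and lower semicontinuous.
\item\label{a:1iv}
$\varlimsup_{\lambda\downarrow0}H((1-\lambda)x+\lambda z,y)\leq H(x,y)$.
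\end{enumerate}
\end{assumption}

\begin{problem}\label{prob:1}
Given $F$ and $G$ which satisfy Assumption~\ref{a:1} and for which
\[
S_{F+G}=\menge{x\in C}{(\forall y\in C)\;\;F(x,y)+G(x,y)\geq0}
\]
is nonempty, find a point in $S_{F+G}$.
\end{problem}

Splitting methods for this problem with vanishing parameters and ergodic
convergence were given by Moudafi \cite{Moud09}. To obtain convergence
of the iterates themselves, Brice\~no-Arias \cite{Bric12} used the
Douglas--Rachford method \cite{Lion79,Svai11}. Without relaxation or
errors, and with step size $\gamma>0$ and starting point $x_0\in\HH$, it
reads
\begin{equation}\label{e:DR}
(\forall n\in\NN)\quad
\begin{cases}
y_n=J_{\gamma G}x_n\\
z_n=J_{\gamma F}(2y_n-x_n)\\
x_{n+1}=x_n+z_n-y_n,
\end{cases}
\end{equation}
where $J$ denotes the resolvent. He proved that the shadow sequence
$(y_n)_{n\in\NN}$ converges weakly to a solution if
\begin{equation}\label{e:Q}
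\spa(C-C)\quad\text{is closed.}
\end{equation}
This condition involves neither $F$ nor $G$. It fails for every
infinite-dimensional compact convex set, and also for the set of
functions in $L^2(0,1)$ with values in $[0,1]$. For such sets,
\cite[Remark~3.3]{Bric12} assumes instead that an auxiliary monotone
inclusion has a solution.

In \cite{Bric12}, condition \eqref{e:Q} serves only to produce a
multiplier through the subdifferential sum rule. One may suspect that it
is an artifact of the proof, since the Douglas--Rachford method often
behaves well without multipliers. For convex minimization in finite
dimension, Ryu, Liu, and Yin \cite{Ryu19} obtain approximate feasibility
and optimality from strong duality alone. Bauschke and Moursi
\cite{Baus21} prove, under additional assumptions, weak convergence of
the shadows for inconsistent convex problems. The counterexamples in
\cite{Bui20,Bui26} concern strong convergence, and in them the shadows
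do converge weakly to a solution. We have not found in the literature an
instance of Problem~\ref{prob:1}, on any set $C$, for which weak
convergence fails.

We construct such an instance on \emph{every} set $C$ which violates
\eqref{e:Q} (Theorem~\ref{t:div}). It has a unique solution, and for all
$\gamma$ and $x_0$ the shadows of \eqref{e:DR} are bounded and have a
weak cluster point which is not a solution. Thus \eqref{e:Q} describes
exactly the sets on which \eqref{e:DR} solves every instance, even if
$\gamma$ and $x_0$ may be tuned to the instance. It also describes
exactly the sets on which the residual $\|y_n-z_n\|$ is always
$O(n^{-1/2})$ (Theorem~\ref{t:main}). Finally, on bounded sets the rate
$o(n^{-1/4})$ holds without \eqref{e:Q}, and there is a compact set on
which it cannot be improved.

In Section~\ref{sec:2} we extract an orthogonal system from $C$ and use
it to define the bifunctions. In Section~\ref{sec:3} we follow one orbit
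of \eqref{e:DR} in detail and deduce the behavior of all the others.

\medskip
\noindent{\bf Notation and preliminaries}\\
We write $P_Z$, $d_Z$, and $\mathcal N_Z$ for the projector, the
distance function, and the normal cone operator of a closed convex set
$Z$. The projection of $\tau\in\RR$ onto $[0,b]$ is $[\tau]_0^b$, and
$\tau_+=\max\{\tau,0\}$. For $a\in\HH\setminus\{0\}$ we set
$a^\sharp=a/\|a\|^2$. We regard $\CC$ as the Euclidean plane.

If $F$ satisfies Assumption~\ref{a:1}, let
\[
\AAA_Fx=\menge{u\in\HH}{(\forall y\in C)\;\;F(x,y)\geq\scal{u}{y-x}}
\]
for $x\in C$, and $\AAA_Fx=\varnothing$ otherwise. This operator is
maximally monotone and $J_{\gamma F}=(\Id+\gamma\AAA_F)^{-1}$; see
\cite{Aoya08} and \cite[Proposition~2.1]{Bric12}.

\begin{lemma}[{\cite[Theorems~2.2 and 3.1]{Bric12}}]\label{l:known}
In Problem~\ref{prob:1} we have $\zer(\AAA_F+\AAA_G)\subset S_{F+G}$,
with equality under \eqref{e:Q}. If
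$\zer(\AAA_F+\AAA_G)\neq\varnothing$, then the map $x_n\mapsto x_{n+1}$
in \eqref{e:DR} has a fixed point, and $(y_n)_{n\in\NN}$ converges
weakly to a point in $\zer(\AAA_F+\AAA_G)$.
\end{lemma}

To an orbit of \eqref{e:DR} we attach
\begin{equation}\label{e:uv}
v_n=\frac{x_n-y_n}{\gamma}\in\AAA_Gy_n,\quad
u_n=\frac{2y_n-x_n-z_n}{\gamma}\in\AAA_Fz_n,\quad d_n=y_n-z_n.
\end{equation}
Then $d_n=x_n-x_{n+1}=\gamma(u_n+v_n)$ and $x_{n+1}=z_n+\gamma v_n$.
Hence two orbits with the same step size satisfy
\begin{multline}\label{e:two}
\|x_n-x_n'\|^2-\|x_{n+1}-x_{n+1}'\|^2=\|d_n-d_n'\|^2\\
+2\gamma\scal{u_n-u_n'}{z_n-z_n'}+2\gamma\scal{v_n-v_n'}{y_n-y_n'}.
\end{multline}
The three terms on the right are nonnegative, and therefore summable.
Comparing an orbit with its shift shows that $(\|d_n\|)_{n\in\NN}$ is
nonincreasing.

\section{Convex sets and equilibrium problems}\label{sec:2}

In this section $\spa(C-C)$ is not closed. We are free to replace $C$ by
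$\rho(C-c)$ with $\rho>0$ and $c\in\HH$. Indeed, a bifunction $F$ on the
latter set corresponds to $(x,y)\mapsto\rho^{-2}F(\rho(x-c),\rho(y-c))$
on $C$, and $x\mapsto\rho(x-c)$ maps solutions to solutions and orbits
to orbits.

\subsection{Orthogonal systems associated to convex sets}

We first find short chords of $C$ whose length is comparable to the
width, in the same direction, of a bounded part of $C$. The proof borrows
the decomposition across scales used to compare the $K$- and $J$-methods
of real interpolation \cite[Chapter~3]{Berg76}.

\begin{lemma}\label{l:chord}
Let $K=-K$ be a bounded closed convex subset of $\HH$ whose span is not
closed, and let $\sigma$ be its support function. For every
$\delta\in\left]0,1\right]$ there exists $e\in K$ such that
$0<\|e\|\leq\delta$ and $\sigma(e)\leq43\|e\|^2$.
\end{lemma}
\begin{proof}
There is a unit vector $x\in\spa K$ with $\sigma(x)\leq\delta^2/4$, for
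otherwise $K$ would contain a ball of its closed span. For
$j\in\mathbb Z$ set $x_j=P_{4^jK}x$, $r_j=x-x_j$, and
$\psi_j=\sigma(r_j)$. Then $\|x_j\|\leq1$ and
\[
4^j\psi_j=\scal{r_j}{x_j}\leq\scal{x}{x_j}\leq4^j\delta^2/4.
\]
Since $r_j=0$ for large $j$, the maximum $b=\max_j16^j\psi_j$ exists.
We have $\|r_0\|^2\geq1-2\scal{x}{x_0}\geq1/2$ and
\[
\|r_j\|^2-\|r_{j+1}\|^2\leq2\scal{r_j}{x_{j+1}-x_j}
\leq6\cdot4^j\psi_j\leq6b\,4^{-j}.
\]
Summing over $j\geq0$ gives $b\geq1/16$. Let $j$ attain the maximum, and
put $t=4^j$ and $\psi=\psi_j>0$. Then $t\geq1/(2\delta)$,
$\psi_{j-1}\leq16\psi$, and $\psi_{j+1}\leq\psi/16$. Therefore
\[
\scal{x_{j+1}-x_j}{x_j-x_{j-1}}=\scal{r_j-r_{j+1}}{x_j-x_{j-1}}
\geq t\psi-\frac{t\psi}4-\frac{5t\psi}{64}\geq\frac{t\psi}2,
\]
so that $\|x_{j+1}-x_{j-1}\|^2\geq2t\psi$. The vector
$e=(x_{j+1}-x_{j-1})/(5t)=(r_{j-1}-r_{j+1})/(5t)$ lies in $K$ and
satisfies $\|e\|\leq\delta$, $\|e\|^2\geq2\psi/(25t)$, and
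$\sigma(e)\leq17\psi/(5t)$.
\end{proof}

Next we make these chords and their midpoints orthogonal.

\begin{proposition}\label{p:geo}
After a translation and a dilation of $C$, there exist $\kappa>0$ and
mutually orthogonal vectors $w$, $(m_i)_{i\geq1}$, $(a_i)_{i\geq1}$ with
$\|w\|=1$, $\|m_i\|\leq1$ (possibly $m_i=0$), and
$0<\|a_i\|\to+\infty$, such that the following hold.
\begin{enumerate}
\item $|\scal{a_i}{x}|\leq\kappa(1+\|x\|)$ for all $i\geq1$ and $x\in C$.
\item $pw+\sum_i(\lambda_im_i+\tau_ia_i^\sharp)\in C$ whenever
$p\in[0,1]$, $|\tau_i|\leq2\lambda_i$ for all $i$, and
$\sum_i\lambda_i\leq5$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the origin.} Let $C_1$ be the intersection of $C$ with a
closed unit ball centered in $C$, and let $K=C_1-C_1$. This set is weakly
compact and $\spa K=\spa(C-C)$. By Lemma~\ref{l:chord} there are
$c_i^\pm\in C_1$ such that $e_i=(c_i^+-c_i^-)/4$ satisfies
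$0<\|e_i\|\to0$ and $\sigma(e_i^\sharp)\leq172$. Passing to a
subsequence, we have $(c_i^++c_i^-)/2\rightharpoonup c_\infty\in C_1$.
Set
\[
c=\frac{c_\infty}2+\sum_{i\geq1}\frac{c_i^++c_i^-}{2^{i+2}}\in C_1,
\qquad q_i=\frac{c_i^++c_i^-}4-\frac{c_\infty}2,
\]
and translate $C$ so that $c=0$. Then $\|q_i\|\leq1$,
$q_i\rightharpoonup0$, and $q_i\pm e_i=c+(c_i^\pm-c_\infty)/2\in C$.
Every $x\in C$ lies in $(2+\|x\|)K$, so
\begin{equation}\label{e:sig}
(\forall a\in\HH)(\forall x\in C)\quad
|\scal{a}{x}|\leq\sigma(a)(2+\|x\|).
\end{equation}
Let $W$ be the set of all $x$ such that $\pm\delta x\in C$ for some
$\delta>0$. It is a vector subspace of $\spa K$. As all the weights in
$c$ are positive, $W$ contains $c_i^\pm-c_\infty$, hence $q_i$ and
$e_i$. Moreover, $C$ contains a neighborhood of $0$ in each
finite-dimensional subspace of $W$.

\emph{Step 2: orthogonality of different pairs.} Let $V\subset W$ be a
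finite-dimensional subspace. We claim that there are
$m,a\in W\cap V^\perp$, with $\|a\|$ arbitrarily large, such that
\begin{equation}\label{e:pair}
\|m\|\leq1,\qquad\sigma(a)\leq1384,\qquad m\pm a^\sharp\in C.
\end{equation}
Since $V\subset\spa K$, the sequence $(P_Ve_i^\sharp)_i$ is bounded.
Thus, for some $l$, we have $\|P_V(e_i^\sharp-e_l^\sharp)\|\leq1$ for
infinitely many $i$, and we keep only these $i$. Put
$g_i=(\Id-P_V)(e_i^\sharp-e_l^\sharp)$. As $\sigma\leq2\|\cdot\|$, we
have $\sigma(g_i)\leq346$. The vectors $g_i-e_i^\sharp$ are bounded in
$V'=V+\RR e_l$, while $\|e_i^\sharp\|\to+\infty$. Hence
$g_i^\sharp=\mu_ie_i+o_i$ for large $i$, with $\mu_i\to1$ and $o_i\to0$
in $V'$. Also $P_Vq_i\to0$. With $m=(q_i-P_Vq_i)/2$ and $a=4g_i$ we get,
for large $i$,
\[
m\pm a^\sharp=\tfrac12\big(q_i\pm\mu_ie_i/2\big)
+\tfrac12\big(-P_Vq_i\pm o_i/2\big)\in C,
\]
which proves the claim. Now fix $w'\in(W\cap C)\setminus\{0\}$ and apply
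the claim repeatedly, with $V$ spanned by $w'$ and the vectors already
chosen. We obtain pairs $(m_i',a_i')$ satisfying \eqref{e:pair},
orthogonal to $w'$ and to each other, with $\|a_i'\|\uparrow+\infty$.

\emph{Step 3: orthogonality within a pair.} By \eqref{e:sig}, the numbers
$\chi_i=\scal{a_i'}{m_i'}$ are bounded. Hence $|\chi_{i+1}|\leq2|\chi_i|$
for infinitely many $i$. For such an $i$, write $\chi_{i+1}=\rho\chi_i$
with $|\rho|\leq2$, and set $m=(m_i'+m_{i+1}')/2$ and
$a=a_{i+1}'-\rho a_i'$. Then $\scal{a}{m}=0$, $\sigma(a)\leq3\cdot1384$,
and
\[
a^\sharp=\frac{\|a_{i+1}'\|^2}{\|a\|^2}\,(a_{i+1}')^\sharp
-\frac{\rho\|a_i'\|^2}{\|a\|^2}\,(a_i')^\sharp.
\]
Both coefficients have modulus at most $1$, so $m\pm a^\sharp/2\in C$.
Do this for infinitely many disjoint sets $\{i,i+1\}$.

Finally, let $w=w'/\|w'\|$ and dilate $C$ so that $6w\in C$. Since
$0\in C$, we can multiply all the vectors $m$ by one positive constant
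and all the vectors $a$ by another so that the resulting pairs satisfy
$\|m_i\|\leq1$ and $6m_i\pm12a_i^\sharp\in C$. Then (i) follows from
\eqref{e:sig}, and (ii) holds because $C$ is closed and convex.
\end{proof}

\subsection{Equilibrium problems associated to orthogonal systems}

For $k=1,2,\dots$ we select four previously unused pairs from
Proposition~\ref{p:geo}, and relabel them $(m_k,a_k)$ and
$(m_k^l,a_k^l)_{1\leq l\leq3}$. Start from $h_0=1/4$ and $N_0=1$. At
stage $k$, set
\begin{equation}\label{e:par}
\begin{gathered}
\eps_k=\frac{h_{k-1}}{7k^24^kN_{k-1}},\qquad\beta_k=k\eps_k,\qquad
I_k=\sum_{1\leq j<k}\frac{4A_j}{\theta_j},\\
B_k=I_k+\frac{64}{\eps_k},\qquad A_k=4B_k^3,\qquad
\theta_k=\frac{\eps_k}{2B_k}.
\end{gathered}
\end{equation}
Choose $a_k^1$ and $a_k^2$ of norm at least $2^kA_k$, and define the
isometry
\[
U_k\colon\CC\to\HH\colon\xi\mapsto
(\re\xi)\,a_k^1/\|a_k^1\|+(\im\xi)\,a_k^2/\|a_k^2\|.
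\]
Next choose $a_k$ with $h_k=1/\|a_k\|$ so small that
\begin{gather}
2A_kh_k\leq2^{-k}\min\{h_{k-1},1/\|a_k^1\|,1/\|a_k^2\|\},\label{e:h1}\\
\sum_{1\leq j<k}2A_jh_j\big(1+h_j^2\theta_j^2/k^2\big)^{-1/(2h_k)}
\leq h_k.\label{e:h2}
\end{gather}
Then choose $a_k^3$ so that $b_k=2^{-k}a_k^3$ and $\eta_k=1/\|b_k\|$
satisfy $4k\eta_k^2\leq h_k^2$. Finally, put
\begin{gather*}
M_k=\lceil8k/(\eps_k\eta_k^2)\rceil+\lceil1/\eps_k\rceil,\qquad
N_k=M_k+2k+1,\\
\xi_k^\circ=A_k\exp\big(-\ii(1/h_k+B_k-A_k)/(2B_k)\big).
\end{gather*}
The sequence $(h_k)$ decreases and $(N_k)$ increases strictly. We shall
often use
\begin{equation}\label{e:small}
\begin{gathered}
\sum_{j>k}2A_jh_j\leq h_k,\qquad
\sum_{j>k}7j^2\eps_jN_{j-1}\leq h_k\qquad(k\geq0),\\
h_k\leq\eps_k\leq\beta_k\leq k^2\eps_k\leq\frac1{100},\qquad
kh_k(N_{k-1}+1)\leq1\qquad(k\geq1).
\end{gathered}
\end{equation}

We move the origin once more, to the point
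$\sum_k2^{-k}(m_k^1+m_k^2+m_k^3)$ of $C$. After enlarging $\kappa$,
Proposition~\ref{p:geo}(i) gives, for all $x\in C$ and $k\geq1$,
\begin{equation}\label{e:thin}
|\scal{a_k}{x}|+2^k|\scal{b_k}{x}|+2^kA_k|U_k^*x|\leq\kappa(1+\|x\|).
\end{equation}
Proposition~\ref{p:geo}(ii), \eqref{e:h1}, and $4\beta_k\leq4^{-k}$ give
\begin{equation}\label{e:room}
pw+\sum_k\big(r_km_k+c_ka_k^\sharp+c_k'b_k^\sharp+U_k\zeta_k\big)\in C
\end{equation}
whenever $p\in[0,1]$, $\sum_kr_k\leq2$, $|c_k|\leq2r_k$,
$|c_k'|\leq4\beta_k$, and $|\zeta_k|\leq2A_kh_k$.

The last ingredient is a truncated rotation.

\begin{lemma}\label{l:rot}
Let $R>0$ and $\vartheta>0$. There is a continuous antisymmetric function
$\Phi\colon\CC\times\CC\to\RR$, convex in its second variable, such that
$|\Phi(\pi,\pi')|\leq2R(|\pi|+|\pi'|)$ and
\begin{equation}\label{e:rot}
|\xi|\leq R\quad\Rightarrow\quad(\forall\pi'\in\CC)\;\;
\Phi(\ii\vartheta\xi,\pi')\geq-\scal{\xi}{\pi'-\ii\vartheta\xi}.
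\end{equation}
In particular, $\Phi(0,\cdot)\geq0$.
\end{lemma}
\begin{proof}
Let $P$ be the projector onto $[-1,1]^2$, let $|\cdot|_1$ be the
$\ell^1$ norm of the plane, and set
\[
\Psi(\pi,\pi')=\scal{\ii P\pi}{P\pi'}+|\pi'-P\pi'|_1-|\pi-P\pi|_1.
\]
Then $\Psi(\pi,\cdot)$ is a sum of piecewise affine functions of the two
coordinates, each with successive slopes $-1$, $c$, $1$ for some
$c\in[-1,1]$. It is therefore convex, and it majorizes
$\scal{\ii\pi}{\cdot}$ if $|\pi|\leq1$. Moreover
$|\Psi(\pi,\pi')|\leq|\pi|_1+|\pi'|_1$. Take
$\Phi(\pi,\pi')=R^2\vartheta\,\Psi(\pi/(R\vartheta),\pi'/(R\vartheta))$.
\end{proof}

Let $\Phi_k$ be this function for $R=2A_k$ and $\vartheta=h_k\theta_k$,
and let $\pi_kx=U_k^*x+h_k\scal{w}{x}\in\CC$. Let $Y$ be the closed span
of $w$ and $(m_k)_{k\geq1}$, and set
\begin{gather*}
Z=\menge{y\in Y}{0\leq\scal{w}{y}\leq1,\;\;(\forall k)\;
0\leq\scal{m_k}{y}\leq\|m_k\|^2},\\
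\Omega=\menge{(s_k,t_k)_{k\geq1}}{s_k\in[0,2],\;t_k\in[0,8],\;
\textstyle\sum_ks_k\leq3},\\
D(s,t)=s+3t-2(s+t-3)_+.
\end{gather*}
For $x$ and $y$ in $C$, define
\begin{align}
f(x)&=\scal{w-7\textstyle\sum_k\beta_km_k}{x}+3d_Z(P_Yx)
+\sum_k\scal{U_k\xi_k^\circ}{x}\nonumber\\
&\quad+\sup_{\Omega}\sum_k\big(\eps_kD(s_k,t_k)-s_k\scal{w+a_k}{x}
+t_k\scal{\beta_km_k-b_k}{x}\big),\label{e:f}\\
g(x)&=3d_Z(x)+3\sup_k|\scal{a_k}{x}|
+\sum_k\big(8|\scal{b_k}{x}|+3A_k|U_k^*x|\big),\label{e:g}
\end{align}
and
\begin{equation}\label{e:FG}
F(x,y)=f(y)-f(x)+\sum_k\Phi_k(\pi_kx,\pi_ky),\qquad G(x,y)=g(y)-g(x).
\end{equation}

\begin{proposition}\label{p:FG}
$F$ and $G$ satisfy Assumption~\ref{a:1}, and $S_{F+G}=\{0\}$.
\end{proposition}
\begin{proof}
By \eqref{e:small} and \eqref{e:thin}, each series above converges
uniformly on bounded subsets of $C$ or $C\times C$, and the suprema are
finite. Thus $f$ and $g$ are real-valued, convex, and lower
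semicontinuous on $C$. It follows that $F$ and $G$ are antisymmetric,
convex and lower semicontinuous in the second variable, and upper
semicontinuous in the first. This implies Assumption~\ref{a:1}.

On $[0,2]\times[0,8]$ we have $D(s,t)\leq6-s+t\leq14=D(0,8)$. Hence, for
$x=0$, the supremum in \eqref{e:f} is attained at $s_k\equiv0$,
$t_k\equiv8$. Use this point of $\Omega$ for an arbitrary $x\in C$, and
put $\overline w=w+\sum_k\beta_km_k$. Since $\|\overline w\|\leq2$, we
obtain
\[
F(0,x)+G(0,x)\geq\scal{\overline w}{x}+3d_Z(x)
\geq\scal{\overline w}{P_Zx}+d_Z(x).
\]
The right-hand side is positive if $x\neq0$. So $0$ is a solution and, by
antisymmetry, there is no other.
\end{proof}

\section{Algorithm and divergence}\label{sec:3}

We keep the notation of Section~\ref{sec:2}. Fix $\gamma>0$ and an
integer $k_0$ with $1/k_0\leq\gamma\leq k_0$. We describe one orbit of
\eqref{e:DR} through a recursion on its coordinates. The recursion is a
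proximal point iteration for a partial inverse with respect to $Y$, in
the spirit of Spingarn \cite{Spin83}.

Let $p_0=0$. For $k\geq1$, let $(r_{k,0},s_{k,0},t_{k,0},\xi_{k,0})$ be
$(0,0,0,\xi_k^\circ)$ if $k\geq k_0$, and $(0,0,8,0)$ otherwise. For
$n\geq1$ we require
\begin{equation}\label{e:rec}
\begin{cases}
p_n=[p_{n-1}+\gamma\varphi_n]_0^1,\quad\text{where }
\varphi_n=-1+\sum_k(s_{k,n}+h_k\re\xi_{k,n})\\
r_{k,n}=[r_{k,n-1}+\gamma\beta_k(7-t_{k,n})]_0^1\\
s_{k,n}=[s_{k,n-1}+\gamma^{-1}h_k^2(\eps_k(1-2\alpha_{k,n})-p_n)]_0^2\\
t_{k,n}=[t_{k,n-1}+\gamma^{-1}\eta_k^2(\eps_k(3-2\alpha_{k,n})
+\beta_k\|m_k\|^2r_{k,n})]_0^8\\
\alpha_{k,n}=[\alpha_{k,n}+s_{k,n}+t_{k,n}-3]_0^1\\
\xi_{k,n}=\xi_{k,n-1}+\gamma^{-1}h_k(\ii\theta_k\xi_{k,n}-p_n).
\end{cases}
\end{equation}
The fifth line says that $\alpha_{k,n}$ is a subgradient of $(\cdot)_+$
at $s_{k,n}+t_{k,n}-3$. We call the variables with index $k$ block $k$.

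The mechanism is as follows. The number $p_n$ is the coordinate of the
shadow along $w$, and the constant force $-1$ holds it at $0$. At stage
$k$, the multiplier $s_k$ creeps up to $1$ and cancels this force. A
crest of the slow rotation $\xi_k$ then throws $p$ to $1$. Much later the
timer $t_k$ returns $s_k$ to $0$, and $p$ falls back. The variable $r_k$
carries the shadow to a place where $C$ is wide enough in the direction
$a_k$.

The last line of \eqref{e:rec} is equivalent to
\begin{equation}\label{e:xi}
\xi_{k,n}=\frac{\xi_{k,n-1}-h_kp_n/\gamma}{1-\ii h_k\theta_k/\gamma}.
\end{equation}
With $\Pi_{k,n}=\gamma^{-1}h_k\sum_{j=1}^np_j$, this gives
\begin{equation}\label{e:xi2}
|\xi_{k,n}|\leq A_k+\Pi_{k,n}\qquad\text{and}\qquad
\re\xi_{k,n}\leq|\xi_{k,n-1}|.
\end{equation}
Once $\xi_{k,n}$ is eliminated by \eqref{e:xi}, step $n$ of \eqref{e:rec}
is a fixed point equation for a continuous self-map of a product of
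compact intervals. Here $s_{k,n}$ ranges over
$[0,\min\{2,n\eps_kh_k^2/\gamma\}]$, so that the series $\varphi_n$
converges uniformly. A solution exists by the Schauder--Tychonoff
theorem, and we fix one at each step.

\begin{lemma}\label{l:blocks}
The following hold for every $n\geq1$.
\begin{enumerate}
\item\label{l:bi} If $k\geq k_0$, then $s_{k,n}$ and $t_{k,n}$ are at
most $n\eps_kh_k^2/\gamma$, and $r_{k,n}\leq7k^2\eps_kn$. If also
$t_{k,n}\leq6$, then $r_{k,n}\geq\min\{1,n\eps_k\}$.
\item\label{l:bii} $(r_{k,n},s_{k,n},t_{k,n})=(0,0,8)$ if $k<k_0$ or
$n\geq M_k$.
\item\label{l:biii} $\gamma h_k^{-2}|s_{k,n}-s_{k,n-1}|\leq2r_{k,n}$ for
every $k$.
\item\label{l:biv} $\sum_kr_{k,n}\leq2$ and $\sum_ks_{k,n}\leq3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The state $(0,0,8)$ is stationary, which settles the blocks $k<k_0$. Let
$k\geq k_0$ and drop this index. We have
$\eps\leq\gamma\beta\leq k^2\eps$. Before projection, the increment of
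$t$ lies between $\eps\eta^2/k$ and
$4\beta\eta^2/\gamma\leq\eps h^2/\gamma$. This yields \ref{l:bi}.

If $t_n>3$, then $\alpha_n=1$ and $s_n\leq(s_{n-1}-\eps h^2/\gamma)_+$.
By induction, $s_n\leq(5-t_n)_+$ for all $n$. Now $t$ reaches $8$ within
$\lceil8k/(\eps\eta^2)\rceil$ steps, after which $s=0$ and $r$ decreases
by at least $\eps$ per step until it vanishes. This yields \ref{l:bii}.

If $t_n>6$, then $t_{n-1}>5$ and $s_{n-1}=s_n=0$. Otherwise
\eqref{e:rec} and \ref{l:bi} give
$\gamma h^{-2}|s_n-s_{n-1}|\leq\min\{2,n\eps\}\leq2r_n$. This yields
\ref{l:biii}.

For \ref{l:biv}, take $k$ with $N_{k-1}\leq n<N_k$. The blocks $j<k$
contribute nothing to either sum. The blocks $j>k$ contribute at most
$h_k$, by \ref{l:bi}, \ref{l:bii}, and \eqref{e:small}.
\end{proof}

Define
\begin{equation}\label{e:orbit}
\begin{gathered}
y_n=p_nw+\sum_kr_{k,n}m_k,\qquad
v_n=\sum_k\big(s_{k,n}a_k+t_{k,n}b_k+U_k(\xi_{k,n}-\xi_k^\circ)\big),\\
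x_n=y_n+\gamma v_n,\qquad z_n=y_{n+1}+\gamma(v_{n+1}-v_n),
\end{gathered}
\end{equation}
and $d_n=y_n-z_n=x_n-x_{n+1}$. The variables $p$, $r_k$, $s_k$, $t_k$,
$\xi_k$ give orthogonal components of $d_{n-1}$, of norms at most
\begin{equation}\label{e:speeds}
|p_n-p_{n-1}|,\qquad7k^2\eps_k,\qquad2h_k,\qquad h_k,\qquad
h_k|\ii\theta_k\xi_{k,n}-p_n|,
\end{equation}
with equality in the last case. These bounds are summable in $k$, so the
series in \eqref{e:orbit} converge in $\HH$.

\begin{lemma}\label{l:speed}
The sequence $(\|d_n\|)_{n\in\NN}$ is nonincreasing. Moreover
$\theta_k|\xi_{k,n}|\leq1+\|d_{n-1}\|/h_k$ for all $k\geq1$ and $n\geq1$.
\end{lemma}
\begin{proof}
The second claim follows from \eqref{e:speeds}. For the first, fix
$n\geq1$ and write $\Delta q=q_{n+1}-q_n$. If a real sequence obeys
$q_j=[q_{j-1}+e_j]_0^b$, then monotonicity of the normal cone gives
$(q_{n+1}-2q_n+q_{n-1})\Delta q\leq\Delta e\,\Delta q$. Apply this to
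$p$, $r_k$, $s_k$, $t_k$ with the weights $1$, $\|m_k\|^2$,
$\gamma^2/h_k^2$, $\gamma^2/\eta_k^2$, and add the corresponding
identities for $\xi_k$ with the weight $\gamma^2$. The products
$\Delta p\,\Delta s_k$, $\Delta p\re\Delta\xi_k$, and
$\Delta r_k\Delta t_k$ cancel, which leaves
\[
\scal{d_n-d_{n-1}}{d_n}\leq
-2\gamma\sum_k\eps_k\,\Delta\alpha_k(\Delta s_k+\Delta t_k)\leq0.
\qedhere
\]
\end{proof}

Let $\nu_n=p_{n-1}+\gamma\varphi_n-p_n$. Note that $\nu_n>0$ forces
$p_n=1$, and $\nu_n<0$ forces $p_n=0$. The next result is the core of the
construction.

\begin{proposition}\label{p:kick}
The following hold.
\begin{enumerate}
\item\label{p:ki} $|\xi_{k,n}|\leq2A_k$ for all $k\geq1$ and $n\in\NN$.
\item\label{p:kii} $\sum_n(\nu_n)_+=\sum_n(-\nu_n)_+=+\infty$.
\item\label{p:kiii} $d_n\to0$ and $\sup_nn\|d_n\|^2=+\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $j>k\geq k_0-1$ and $1\leq n\leq N_k$. Then $nh_j/\gamma\leq1$, so
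$s_{j,n}\leq h_j$ and $|\xi_{j,n}|\leq A_j+1$. Thus block $j$ contributes
at most $2A_jh_j$ in modulus to $\varphi_n$. By \eqref{e:small} and
\eqref{e:speeds},
\begin{equation}\label{e:tail}
\text{the blocks $j>k$ contribute at most $h_k$ to $|\varphi_n|$ and
$2h_k$ to $\|d_{n-1}\|$.}
\end{equation}
We prove by induction on $k\geq k_0-1$ that
\begin{equation}\label{e:ind}
p_{N_k}=0\qquad\text{and}\qquad
(\forall j\leq k)(\forall n\in\NN)\quad|\xi_{j,n}|\leq2A_j.
\end{equation}

First let $k=k_0-1$. If $n\leq N_k$ and $p_0=\dots=p_{n-1}=0$, then
$\xi_{j,n-1}=0$ for $j\leq k$. So \eqref{e:xi2} and \eqref{e:tail} give
$\varphi_n\leq-1+h_k<0$, and $p_n=0$. In particular $p_{N_k}=0$ and
$\|d_0\|\leq2h_k$. Lemma~\ref{l:speed} then gives
$|\xi_{j,n}|\leq3/\theta_j\leq2A_j$ for $j\leq k$.

Now let $k\geq k_0$ and assume \eqref{e:ind} for $k-1$. Put $N=N_{k-1}$
and drop the index $k$ from the parameters and variables of block $k$.

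\emph{Step 1: the force.} Set
\[
\tau_n=\frac1h+B-A-\frac{n\eps h}\gamma,\qquad
\Gamma(\tau)=B-\tau-A\Big(1-\cos\frac\tau{2B}\Big),
\]
and $\omega_n=\sum_{j<k}h_j\re\xi_{j,n}$. Since $A=4B^3$ and
$11x^2/24\leq1-\cos x\leq x^2/2$ on $[0,1]$, we have
\begin{equation}\label{e:Gamma}
\Gamma\geq B/2-1\;\text{ on }[0,1],\qquad
\Gamma\leq-B/2\;\text{ on }\left[2,+\infty\right[,
\end{equation}
where for $\tau\geq2B$ we simply use $\Gamma(\tau)\leq B-\tau$.

As long as $\tau_n\geq0$, we have $n\eps h^2/\gamma<1$. By
Lemma~\ref{l:blocks} this implies $s_n<1$, $t_n<1$, $\alpha_n=0$, and
$n<M_k$. The projection in the equation for $s$ can then only increase
its argument, so
\begin{equation}\label{e:s}
B-A-\tau_n-\Pi_n\leq(s_n-1)/h\leq B-A-\tau_n.
\end{equation}
Let $\vartheta=h\theta/\gamma$. Then
$\xi^\circ e^{\ii n\vartheta}=Ae^{-\ii\tau_n/(2B)}$ and
$|(1-\ii\vartheta)^{-1}-e^{\ii\vartheta}|\leq\vartheta^2/2$. From
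\eqref{e:xi} and $A\theta^2=B\eps^2$ we obtain
\[
\big|\xi_n-Ae^{-\ii\tau_n/(2B)}\big|\leq\Pi_n+\frac{nA\vartheta^2}2
\leq\Pi_n+\frac{B\eps}{2\gamma}\leq\Pi_n+\frac B{200}.
\]
For $n\geq N$ and $j<k$ we have $s_{j,n}=0$. Using \eqref{e:tail} and
$B\geq64/\eps$, we conclude that if $n\geq N$, $\tau_n\geq0$, and
$\Pi_n\leq3/\eps$, then
\begin{equation}\label{e:force}
|\varphi_n-\omega_n-h\Gamma(\tau_n)|\leq h(2\Pi_n+1+B/200)\leq hB/8.
\end{equation}

\emph{Step 2: $p_n=0$ whenever $n\geq N$ and $\tau_n\geq2$.} Let
$n_1=N+\lceil1/h\rceil+1$. Then $n_1\eps h/\gamma\leq3\beta\leq1$, so
$\tau_{n_1}\geq2$, and $s_n\leq h$ for $n\leq n_1$. We know that $p_N=0$.
Suppose that $n>N$, $\tau_n\geq2$, and $p_N=\dots=p_{n-1}=0$. Then
$\Pi_n\leq kh(N+1)\leq1$.

If $n<n_1$, every block $j$ contributes at most $2A_jh_j$ to $\varphi_n$,
so $\varphi_n\leq-3/4$. If $n\geq n_1$, then \eqref{e:xi},
$\gamma\leq k$, and \eqref{e:h2} give
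\begin{equation}\label{e:old}
\sum_{j<k}h_j|\xi_{j,n-1}|\leq h.
\end{equation}
Hence $\omega_n\leq h$ by \eqref{e:xi2}, and
$\varphi_n\leq h(1-B/2+B/8)<0$ by \eqref{e:Gamma} and \eqref{e:force}.
In both cases $p_n=0$.

\emph{Step 3: the bound on $\xi$.} We estimate $d_{n_1-1}$ by
\eqref{e:speeds}. At this step $p$ stays at $0$, and $r$ stays at $1$ by
Lemma~\ref{l:blocks}\ref{l:bi}, because $(n_1-1)\eps\geq1$. The blocks
$j<k$ contribute at most $h$ by \eqref{e:old}, and the blocks $j>k$ at
most $2h$. Also $|\xi_n|\leq A+1$ for $n\leq n_1$. Therefore
\begin{equation}\label{e:dsmall}
\|d_{n_1-1}\|\leq h\big(6+\theta(A+1)\big)\leq2Ah\leq2^{-k}.
\end{equation}
By Lemma~\ref{l:speed}, $|\xi_n|\leq A+1+7/\theta\leq2A$ for all
$n\geq n_1$.

\emph{Step 4: the excursion.} Let
$\mathcal W=\menge{n\in\NN}{0\leq\tau_n\leq1}$. This is an interval of at
least $\gamma/(2\eps h)$ integers. At most $2\gamma/(\eps h)+1$ integers
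satisfy $0\leq\tau_n<2$, so Step~2 gives
$\Pi_n\leq kh(N+1)+2/\eps\leq3/\eps$ on $\mathcal W$. By \eqref{e:Gamma}
and \eqref{e:force}, $\varphi_n\geq\omega_n+hB/4$ on $\mathcal W$. The
last line of \eqref{e:rec} shows that
$h_j\re\xi_{j,n}=\gamma\theta_j^{-1}\im(\xi_{j,n}-\xi_{j,n-1})$. Thus the
sum of $\omega_n$ over $\mathcal W$ telescopes and is at least
$-\gamma I$. It follows that
\begin{equation}\label{e:up}
\sum_{n\in\mathcal W}\nu_n\geq-1+\gamma\sum_{n\in\mathcal W}\varphi_n
\geq-1+\gamma^2\Big(\frac B{8\eps}-I\Big)
\geq-1+\frac{64}{k^2\eps}\geq1.
\end{equation}
In particular, $p_n=1$ for some $n\in\mathcal W$. For this $n$,
\eqref{e:s} gives $1/2\leq1-hA\leq s_n<1$. So the projection in the
equation for $s_n$ is inactive, and
$\|d_{n-1}\|\geq\gamma|s_n-s_{n-1}|/h=h(1-\eps)$. Since
$n\eps h^2/\gamma\geq s_n\geq1/2$, we get
\begin{equation}\label{e:dlarge}
n\|d_{n-1}\|^2\geq\gamma/(8\eps).
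\end{equation}

\emph{Step 5: the return.} Let $M_k\leq n\leq N_k$. Then $s_{j,n}=0$ for
$j\leq k$, and every block $j$ contributes at most $2A_jh_j$ to
$\varphi_n$. Hence $\gamma\varphi_n\leq-3\gamma/4\leq-3/(4k)$, and so
\begin{equation}\label{e:down}
p_{N_k-1}=p_{N_k}=0,\qquad\nu_{N_k}\leq-3\gamma/4.
\end{equation}

This completes the induction and proves \ref{p:ki}. Letting
$k\to+\infty$, we obtain \ref{p:kii} from \eqref{e:up} and
\eqref{e:down}, and \ref{p:kiii} from \eqref{e:dsmall},
\eqref{e:dlarge}, and Lemma~\ref{l:speed}.
\end{proof}

\begin{proposition}\label{p:orbit}
The sequences \eqref{e:orbit} satisfy \eqref{e:DR} for the bifunctions
\eqref{e:FG}. In addition, $u_n-\gamma^{-1}\nu_{n+1}w\in\AAA_Fz_n$ for
every $n\in\NN$, where $u_n$ is as in \eqref{e:uv}.
\end{proposition}
\begin{proof}
Since $x_{n+1}=x_n+z_n-y_n$, the first claim amounts to the two
inclusions in \eqref{e:uv}. Fix $n$, and write $p$, $r_k$, $s_k$, $t_k$,
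$\alpha_k$, $\xi_k$ for the values at time $n+1$. The vector $z_n$ has
the form \eqref{e:room} with
\[
c_k=\gamma h_k^{-2}(s_k-s_{k,n}),\quad
c_k'=\gamma\eta_k^{-2}(t_k-t_{k,n}),\quad
\zeta_k=h_k(\ii\theta_k\xi_k-p).
\]
The required bounds follow from \eqref{e:rec}, Lemma~\ref{l:blocks}, and
Proposition~\ref{p:kick}\ref{p:ki}. Hence $z_n\in C$, and likewise
$y_n\in C$. Let $x\in C$. The same bounds give
$g(x)\geq\scal{v_n}{x}=\scal{v_n}{x-y_n}$, while $g(y_n)=0$. Thus
$v_n\in\AAA_Gy_n$.

We now minorize the nonlinear parts of $F(z_n,\cdot)$. At $z_n$, the
$k$th summand under the supremum in \eqref{e:f} is the concave function
\[
(s,t)\mapsto\eps_kD(s,t)-s(p+c_k)+t(\beta_k\|m_k\|^2r_k-c_k').
\]
As $(1-2\alpha_k,3-2\alpha_k)$ is a supergradient of $D$ at $(s_k,t_k)$,
the third and fourth lines of \eqref{e:rec} say that $(s_k,t_k)$
maximizes this function on $[0,2]\times[0,8]$. So the supremum is
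attained at $(s_k,t_k)_{k\geq1}$, which belongs to $\Omega$ by
Lemma~\ref{l:blocks}\ref{l:biv}. Next, $\pi_kz_n=\ii h_k\theta_k\xi_k$,
and \eqref{e:rot} gives
\[
\Phi_k(\pi_kz_n,\pi_kx)\geq-\scal{U_k\xi_k+h_k(\re\xi_k)w}{x-z_n}.
\]
Finally, $P_Yz_n=y_{n+1}\in Z$. Hence $3d_Z(P_Yx)\geq\scal{e}{x-z_n}$ for
every $e\in Y\cap\mathcal N_Zy_{n+1}$ with $\|e\|\leq3$. Adding these
estimates, we find for all such $e$ that
\begin{equation}\label{e:sub}
e-q-v_{n+1}\in\AAA_Fz_n,\quad\text{where}\quad
q=\varphi_{n+1}w+\sum_k\beta_k(7-t_k)m_k.
\end{equation}

The first two lines of \eqref{e:rec} mean that
$y_{n+1}=P_Z(y_n+\gamma q)$. Thus $e=q+(y_n-y_{n+1})/\gamma$ lies in
$Y\cap\mathcal N_Zy_{n+1}$, and $\|e\|\leq\|q\|\leq9/4+1/4$ because
$y_n\in Z$. For this $e$, the vector in \eqref{e:sub} is $u_n$. Since $Z$
is a product of segments in orthogonal directions, we may also remove
from $e$ its component along $w$, which is $\gamma^{-1}\nu_{n+1}w$. This
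gives the second claim.
\end{proof}

The second claim of Proposition~\ref{p:orbit} forces every other orbit to
oscillate as well.

\begin{theorem}\label{t:div}
Let $C$ be a nonempty closed convex subset of $\HH$ such that $\spa(C-C)$
is not closed. There exist $F$ and $G$ satisfying Assumption~\ref{a:1},
$\overline x\in C$, and $w\in\HH$ such that $S_{F+G}=\{\overline x\}$
and, for every $\gamma>0$ and every $x_0\in\HH$, the iterates
\eqref{e:DR} have the following properties.
\begin{enumerate}
\item\label{t:di} $(y_n)_{n\in\NN}$ is bounded,
$\varliminf\scal{w}{y_n-\overline x}\leq0$, and
$\varlimsup\scal{w}{y_n-\overline x}\geq1$.
\item\label{t:dii} $(y_n)_{n\in\NN}$ does not converge weakly, and it has
a weak sequential cluster point which is not a solution.
\item\label{t:diii} $\varlimsup\sqrt n\,\|y_n-z_n\|=+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may normalize $C$ as in Section~\ref{sec:2}, since undoing the
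dilation only rescales $w$. Take $F$ and $G$ from \eqref{e:FG}. They do
not depend on $\gamma$, and $\overline x=0$ by Proposition~\ref{p:FG}.
Fix $\gamma$. Unprimed symbols refer to the orbit \eqref{e:orbit}, and
primed symbols to an arbitrary orbit.

\ref{t:di}. We have $\|y_n\|\leq3$ and
$\|y_n-y_n'\|\leq\|x_n-x_n'\|\leq\|x_0-x_0'\|$, so $(y_n')_{n\in\NN}$ is
bounded. Proposition~\ref{p:orbit} and the monotonicity of $\AAA_F$ give
\[
\gamma\scal{u_n-u_n'}{z_n-z_n'}\geq
\big(\nu_{n+1}(p_{n+1}-\scal{w}{z_n'})\big)_+.
\]
The left-hand side is summable by \eqref{e:two}. Therefore
\[
\sum_n(\nu_{n+1})_+\big(1-\scal{w}{z_n'}\big)_+
+\sum_n(-\nu_{n+1})_+\big(\scal{w}{z_n'}\big)_+<+\infty.
\]
By Proposition~\ref{p:kick}\ref{p:kii}, $\varlimsup\scal{w}{z_n'}\geq1$
and $\varliminf\scal{w}{z_n'}\leq0$. The same holds for $y_n'=z_n'+d_n'$,
because $d_n\to0$ and $d_n-d_n'\to0$.

\ref{t:dii}. This follows from \ref{t:di}.

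\ref{t:diii}. Suppose that $\|d_n'\|=O(n^{-1/2})$. Then the sums
$\sum_{n/2\leq j\leq n}\|d_j'\|^2$ are bounded. By \eqref{e:two}, so are
the sums $\sum_{n/2\leq j\leq n}\|d_j\|^2$, which are at least
$n\|d_n\|^2/2$. This contradicts Proposition~\ref{p:kick}\ref{p:kiii}.
\end{proof}

We can now state the characterization. From here on, $F$, $G$, and the
orbit are arbitrary again.

\begin{theorem}\label{t:main}
Let $C$ be a nonempty closed convex subset of $\HH$, and apply
\eqref{e:DR} to the instances of Problem~\ref{prob:1} on $C$. The
following are equivalent.
\begin{enumerate}
\item\label{t:1} $\spa(C-C)$ is closed.
\item\label{t:2} For every instance, $\zer(\AAA_F+\AAA_G)=S_{F+G}$.
\item\label{t:3} For every instance, every $\gamma>0$, and every
$x_0\in\HH$, the sequence $(y_n)_{n\in\NN}$ converges weakly to a
solution.
\item\label{t:4} For every instance with a unique solution, there are
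$\gamma$ and $x_0$ such that $(y_n)_{n\in\NN}$ converges weakly.
\item\label{t:5} For every instance with a unique solution, there are
$\gamma$ and $x_0$ such that all weak sequential cluster points of
$(y_n)_{n\in\NN}$ are solutions.
\item\label{t:6} For every instance with a unique solution, there are
$\gamma$ and $x_0$ such that $\|y_n-z_n\|=O(n^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{l:known} gives
\ref{t:1}$\Rightarrow$\ref{t:2}$\Rightarrow$\ref{t:3}, and \ref{t:3}
implies \ref{t:4} and \ref{t:5}. Under \ref{t:2} there is a constant
orbit. By \eqref{e:two}, the nonincreasing sequence
$(\|d_n\|^2)_{n\in\NN}$ is then summable along every orbit. Hence it is
$o(1/n)$, as in \cite{Davi16}, and \ref{t:6} holds. By
Theorem~\ref{t:div}, each of \ref{t:4}--\ref{t:6} implies \ref{t:1}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item Theorem~\ref{t:div}\ref{t:di} and \ref{t:dii} remain true if
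absolutely summable errors are added to the two resolvents in
\eqref{e:DR}. Indeed, by nonexpansiveness, the perturbed orbit stays,
from time $n_0$ on, within a distance of the exact orbit started at
$x_{n_0}$ which tends to $0$ as $n_0\to+\infty$.
\item The method of \cite{Bric12} also allows relaxation parameters
$\lambda_n\in\left]0,2\right[$. We have treated only $\lambda_n\equiv1$,
which suffices to show that the hypothesis on $C$ in
\cite[Theorem~3.2]{Bric12} cannot be weakened.
\item The bifunction $F$ in \eqref{e:FG} contains rotations, and neither
$F$ nor $G$ is strongly monotone. Theorem~\ref{t:div} makes no claim
about convex minimization or about strongly monotone problems.
\end{enumerate}
\end{remark}

We close with what survives without \eqref{e:Q} on bounded sets. The
first assertion below uses the standard averaging argument; compare
\cite[Lemmas~4 and 5]{Ryu19}.

\begin{proposition}\label{p:rate}
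In Problem~\ref{prob:1}, suppose that $C$ is bounded. Then every orbit of
\eqref{e:DR} has the following properties.
\begin{enumerate}
\item The weak sequential cluster points of the means
$\overline y_n=n^{-1}\sum_{j<n}y_j$ are solutions.
\item $\|y_n-z_n\|=o(n^{-1/4})$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $x\in C$ and $\overline z_n=n^{-1}\sum_{j<n}z_j$. By \eqref{e:uv},
\[
F(x,z_j)+G(x,y_j)\leq\scal{u_j}{z_j-x}+\scal{v_j}{y_j-x}
=\gamma^{-1}\scal{x_j-x_{j+1}}{x_{j+1}-x}.
\]
Summing over $j<n$ and using convexity, we obtain
\begin{equation}\label{e:erg}
2\gamma\big(F(x,\overline z_n)+G(x,\overline y_n)\big)
\leq\big(\|x_0-x\|^2-\|x_n-x\|^2\big)/n.
\end{equation}
The left-hand side is bounded below, since $C$ is bounded. Thus
$\|x_n\|=O(\sqrt n)$ and $\overline y_n-\overline z_n=(x_0-x_n)/n\to0$.

(i). Let $H=F+G$ and let $y$ be a weak sequential cluster point of the
means. By \eqref{e:erg} and weak lower semicontinuity, $H(x,y)\leq0$ for
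all $x\in C$. For $\lambda\in\left]0,1\right]$ and
$x_\lambda=(1-\lambda)y+\lambda x$, this gives
$0=H(x_\lambda,x_\lambda)\leq\lambda H(x_\lambda,x)$. Then
Assumption~\ref{a:1}\ref{a:1iv} yields $H(y,x)\geq0$.

(ii). Take $x\in S_{F+G}$. By weak compactness and weak lower
semicontinuity, the left-hand side of \eqref{e:erg} has a nonnegative
lower limit. Hence $E_m=\max_{l\leq m}\|x_l-x_0\|$ is $o(\sqrt m)$. For
$l\leq m$, apply \eqref{e:two} to the orbit and its shift by $l$. This
gives $\|x_j-x_{j+l}\|\leq E_m$ and $\sum_j\|d_j-d_{j+l}\|^2\leq E_m^2$.
Now
\[
m\,d_j=x_j-x_{j+m}+\sum_{l<m}(d_j-d_{j+l}).
\]
Taking $\ell^2$ norms over $j<m^2$, we get $m^2\|d_{m^2}\|\leq2mE_m$.
Thus $\|d_{m^2}\|=o(m^{-1/2})$, and the claim follows because
$(\|d_n\|)_{n\in\NN}$ is nonincreasing.
\end{proof}

In particular, if $C$ is bounded, the means of the divergent sequences in
Theorem~\ref{t:div} converge weakly to $\overline x$. Our last example
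shows that the rate $o(n^{-1/4})$ is optimal over bounded sets. Like the
lower bounds in \cite{Davi16}, it is a product of slow rotations.

\begin{example}
Let $\HH$ be the real Hilbert space of square summable complex sequences
$(x(j))_{j\geq1}$, and let $C$ be the compact set defined by
$|x(j)|\leq1/j$ for all $j$. Let $0<\delta_n\to0$. We construct an
instance of Problem~\ref{prob:1} on $C$ such that, for $\gamma=1$ and
$x_0=0$,
\begin{equation}\label{e:sharp}
\varlimsup\,\delta_n^{-1}n^{1/4}\|y_n-z_n\|=+\infty.
\end{equation}
Choose $j_1<j_2<\cdots$ so that $\vartheta_k=2^k/j_k^2\leq1$ and the
integers $n_k=\lfloor\vartheta_k^{-2}\rfloor$ increase strictly and
satisfy $\delta_{n_k}\leq2^{-k}$. Put $R_k=2^{-k}j_k$, let $\Phi_k$ be
given by Lemma~\ref{l:rot} for $(R_k,\vartheta_k)$, and set
\begin{align*}
F(x,y)&=\sum_k\big(\Phi_k(x(j_k),y(j_k))+R_k\re(y(j_k)-x(j_k))\big),\\
G(x,y)&=\sum_k2R_k\big(|y(j_k)|-|x(j_k)|\big).
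\end{align*}
The series converge uniformly on $C\times C$, Assumption~\ref{a:1} holds,
and $0\in S_{F+G}$.

Let $\xi_{k,n}=R_k(1-\ii\vartheta_k)^{-n}$. Define $y_n=0$,
$x_n(j_k)=\xi_{k,n}-R_k$, and $z_n(j_k)=\ii\vartheta_k\xi_{k,n+1}$, the
other coordinates being zero. Then $z_n\in C$, $x_{n+1}=x_n+z_n$, and
$x_n\in\AAA_G0$. By \eqref{e:rot}, $-x_{n+1}\in\AAA_Fz_n$. So this is the
orbit of \eqref{e:DR} from $x_0=0$. Finally,
\[
\|y_{n_k}-z_{n_k}\|\geq\frac{(1+\vartheta_k^2)^{-(n_k+1)/2}}{j_k}
\geq e^{-1}2^{-k/2}\vartheta_k^{1/2}
\geq\frac{2^{k/2}}4\,\delta_{n_k}n_k^{-1/4},
\]
which proves \eqref{e:sharp}.
\end{example}

\end{document}
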